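# A SHORT PROOF OF THE CONVERGENCE THEOREM FOR IMAGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theorem of Rockafellar and Wets on images of converging sets under a set-valued mapping $S:\mathbb{R}^d\rightrightarrows\mathbb{R}^n$ is proved with a single extraction of a subsequence in the graph of $S$. The argument shows that, when the other hypotheses are retained, paracosmic continuity of $S$ can be replaced by ordinary continuity.

**Keywords:** set convergence, cosmic convergence, paracosmic convergence, horizon mappings.

When sets $C^\nu$ converge to $C$, their images under a continuous mapping $S$ need not converge to $S(C)$, because points of $C^\nu$ that run off to infinity can have images that stay in view. For convex sets, the preservation of convergence under basic operations was studied by McLinden and Bergstrom [**3**]. Rockafellar and Wets [**4**] dealt with arbitrary sets by keeping track of the directions in which points escape. Their main result [**4**, Theorem 5.7] gives conditions at the horizon under which the images converge, in the ordinary sense or in a stronger sense called paracosmic. Related work includes Dedieu's criteria for closed images of nonconvex sets [**1**] and the study of converging asymptotic directions by Luc and Penot [**2**].

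The proof in [**4**] starts from points $x^\nu\in S(u^\nu)$ and argues separately according to whether $x^\nu$ tends to an ordinary point or to a direction. In each case it asks the same question about $u^\nu$, which makes four cases. When both sequences escape, a further subsequence is needed to compare their rates of growth, and the argument branches again. The theorem reappears in the book [**5**, Theorem 5.30], where paracosmic convergence is called total convergence. That version is cited from memory; as we recall it, the method and the strengthened continuity assumption are those of [**4**]. We know of no simpler earlier proof.

Here we take a limit of the *pair* $(u^\nu,x^\nu)$ at the outset and extract no other subsequence. There are two outcomes, each settled directly by the definitions, and together they give all the outer limit assertions. No growth rates are compared, and one hypothesis of the theorem is never used. The framework is that of Rockafellar and Wets, and so is the device of rescaling the pair, which occurs in the last case of their proof. What we add is the observation that this step, if taken first, replaces the rest of the case analysis.

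Section 1 collects the definitions. The theorem and its proof are in section 2, and section 3 contains a consequence and two examples. No result from the references is used.

## 1. SET LIMITS AND DIRECTION POINTS

The notions in this section are those of [**4**]. For sets $C^\nu$ in a metric space, the *inner limit* $\liminf_\nu C^\nu$ consists of the limits of sequences with $x^\nu\in C^\nu$ for all large $\nu$. The *outer limit* $\limsup_\nu C^\nu$ consists of the limits of sequences $x^\nu\in C^\nu$ indexed by an infinite set $N\subset\mathbb{N}$. The inner limit lies in the outer limit. It is closed, since it equals $\{x\mid \operatorname{dist}(x,C^\nu)\to0\}$ and distance functions are 1-Lipschitz. In $\mathbb{R}^n$ we write $C^\nu\to C$ when both limits equal $C$.

Each vector $x\neq0$ in $\mathbb{R}^n$ determines a *direction point* $\operatorname{dir}x$, which it shares with exactly its positive multiples. Cones always contain $0$, and for a cone $K$ we set $\operatorname{dir}K=\{\operatorname{dir}x\mid 0\ne x\in K\}$. The notation $\lambda^\nu\downarrow0$ means $0<\lambda^\nu\to0$, and $x^\nu\to\operatorname{dir}x$ means that $\lambda^\nu x^\nu\to x$ for some $\lambda^\nu\downarrow0$. Equivalently, $|x^\nu|\to\infty$ and $x^\nu/|x^\nu|\to x/|x|$.

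Ordinary points and direction points together form the *cosmic space* $\operatorname{csm}\mathbb{R}^n$. It is metrized by identifying it with the closed unit ball through $x\mapsto x/(1+|x|)$ and $\operatorname{dir}x\mapsto x/|x|$. In particular, limits in it are unique.

Every sequence $z^\nu$ in a Euclidean space has a subsequence along which

$$
\text{either}\quad z^\nu\to z,\qquad\text{or}\quad \lambda^\nu z^\nu\to z\neq0\ \text{ with }\lambda^\nu\downarrow0. \tag{1–1}
$$

This is the Bolzano-Weierstrass theorem, applied to $z^\nu$ if the sequence is bounded, and otherwise to $z^\nu/|z^\nu|$ along a subsequence with $|z^\nu|\to\infty$.

**1.1. Definition.** *The outer horizon limit of sets $C^\nu\subset\mathbb{R}^n$ is the cone*

$$
\limsup\nolimits_\nu^\infty C^\nu:=\{0\}\cup\{\,x\mid \lambda^\nu x^\nu\to x\text{ along some infinite }N\subset\mathbb{N},\text{ with }x^\nu\in C^\nu,\ \lambda^\nu\downarrow0\,\}.
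$$

*For the constant sequence $C^\nu\equiv C$, it is the horizon cone $C^\infty$. One has paracosmic convergence $C^\nu\xrightarrow{p}C$ when $C^\nu\to C$ and the inner and outer limits of the $C^\nu$ in $\operatorname{csm}\mathbb{R}^n$ both equal the closure of $C$ in that space, $\operatorname{csm}C=\operatorname{cl}C\cup\operatorname{dir}C^\infty$.*

As noted in [**4**, 4.2], the last definition can be restated as

$$
C^\nu\xrightarrow{p}C\quad\Longleftrightarrow\quad C^\nu\to C\ \text{ and }\ \limsup\nolimits_\nu^\infty C^\nu\subset C^\infty. \tag{1–2}
$$

Indeed, let $C^\nu\to C$. The cosmic inner limit is closed and includes $C$, so it includes $\operatorname{csm}C$. Paracosmic convergence therefore holds exactly when the cosmic outer limit, which is $C\cup\operatorname{dir}(\limsup_\nu^\infty C^\nu)$, lies in $\operatorname{csm}C$.

For $S:\mathbb{R}^d\rightrightarrows\mathbb{R}^n$, with empty values allowed, write $S(C)=\bigcup_{u\in C}S(u)$ and $\operatorname{gph}S=\{(u,x)\mid x\in S(u)\}$.

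**1.2. Definition.** *The mapping $S$ is inner semicontinuous (isc) on $C$ if $S(u)\subset\liminf_\nu S(u^\nu)$ whenever $u\in C$ and $u^\nu\to u$ in $\mathbb{R}^d$. It is outer semicontinuous (osc) on $C$ if $\limsup_\nu S(u^\nu)\subset S(u)$ for all such sequences, and continuous on $C$ if it has both properties. Its horizon mapping $S^\infty$ is given by $\operatorname{gph}S^\infty=(\operatorname{gph}S)^\infty$.*

Since its graph is a cone, $S^\infty$ carries cones to cones. The set $\{u\mid 0\in S^\infty(u)\}$ is denoted by $(S^\infty)^{-1}(0)$.

## 2. CONVERGENCE OF IMAGES

**2.1. Theorem.** (cf. Rockafellar and Wets [**4**, Theorem 5.7]). *Consider $S:\mathbb{R}^d\rightrightarrows\mathbb{R}^n$ and sets $C,C^\nu\subset\mathbb{R}^d$.*

(a) *If $S$ is isc on $C$ and $C\subset\liminf_\nu C^\nu$, then $S(C)\subset\liminf_\nu S(C^\nu)$.*

(b) *Suppose that $S$ is osc on $C$ and*

$$
\limsup\nolimits_\nu C^\nu\subset C,\qquad \limsup\nolimits_\nu^\infty C^\nu\subset C^\infty,\qquad (S^\infty)^{-1}(0)\cap C^\infty=\{0\}.
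$$

*Then $\limsup_\nu S(C^\nu)\subset S(C)$. If also $S^\infty(C^\infty)\subset S(C)^\infty$, then $\limsup_\nu^\infty S(C^\nu)\subset S(C)^\infty$.*

(c) *If $S$ is osc on $C$, $\limsup_\nu C^\nu\subset C$ and $(S^\infty)^{-1}(0)=\{0\}$, then $\limsup_\nu S(C^\nu)\subset S(C)$.*

*Consequently, for $S$ continuous on $C$:*

(d) *If $C^\nu\to C$ and $(S^\infty)^{-1}(0)=\{0\}$, then $S(C^\nu)\to S(C)$.*

(e) *If $C^\nu\xrightarrow{p}C$ and $(S^\infty)^{-1}(0)\cap C^\infty=\{0\}$, then $S(C^\nu)\to S(C)$. If also $S^\infty(C^\infty)\subset S(C)^\infty$, then $S(C^\nu)\xrightarrow{p}S(C)$.*

**Proof.** For (a), let $u\in C$ and choose $u^\nu\to u$ with $u^\nu\in C^\nu$ for all large $\nu$. Then $S(u)\subset\liminf_\nu S(u^\nu)\subset\liminf_\nu S(C^\nu)$.

For (b) and (c), put $K=\limsup_\nu^\infty C^\nu$. Under either set of hypotheses,

$$
(S^\infty)^{-1}(0)\cap K=\{0\}. \tag{2–1}
$$

Let points $x^\nu\in S(C^\nu)$ converge, along an infinite index set, to some $\xi\in\operatorname{csm}\mathbb{R}^n$. Choose $u^\nu\in C^\nu$ with $x^\nu\in S(u^\nu)$, and apply (1–1) to the pairs $(u^\nu,x^\nu)$.

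- If $(u^\nu,x^\nu)\to(u,x)$, then $u\in C$, and $x\in S(u)$ by outer semicontinuity. Thus $\xi=x\in S(C)$.
- If $\lambda^\nu(u^\nu,x^\nu)\to(u,x)\neq(0,0)$ with $\lambda^\nu\downarrow0$, then $u\in K$ and $x\in S^\infty(u)$ by definition. By (2–1), $x=0$ would force $u=0$, so $x\ne0$. Thus $\xi=\operatorname{dir}x\in\operatorname{dir}S^\infty(K)$.

Hence $\xi\in S(C)\cup\operatorname{dir}S^\infty(K)$. Read for ordinary points and for direction points, this says

$$
\limsup\nolimits_\nu S(C^\nu)\subset S(C),\qquad \limsup\nolimits_\nu^\infty S(C^\nu)\subset S^\infty(K). \tag{2–2}
$$

This proves (c), and also both parts of (b), where $K\subset C^\infty$.

Finally, (d) combines (a) and (c), while (e) combines (a) and (b) through (1–2). $\square$

Every assertion of [**4**, Theorem 5.7] is contained in 2.1. The statement in [**4**] assumes in addition, for the second half of (b), that

$$
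\limsup\nolimits_\nu^\infty S(u^\nu)\subset S(u)^\infty\quad\text{whenever }u^\nu\to u\in C. \tag{2–3}
$$

For the second half of (e) it assumes *paracosmic continuity* on $C$, which amounts to continuity together with (2–3). The condition serves there to handle the case where $u^\nu$ converges while $x^\nu$ escapes. In the proof above, that case is simply the second alternative with $u=0$.

## 3. CLOSED IMAGES AND EXAMPLES

The derivation of (2–2) used only (2–1), the inclusion $\limsup_\nu C^\nu\subset C$ and outer semicontinuity on $C$. For a constant sequence it gives the closedness criterion that is stated without proof in [**4**, Theorem 5.6].

**3.1. Corollary.** *Let $C\subset\mathbb{R}^d$ be closed, let $S:\mathbb{R}^d\rightrightarrows\mathbb{R}^n$ be osc on $C$, and suppose $(S^\infty)^{-1}(0)\cap C^\infty=\{0\}$. Then $S(C)$ is closed and $S(C)^\infty\subset S^\infty(C^\infty)$.*

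**Proof.** Take $C^\nu\equiv C$. Then $\limsup_\nu C^\nu=C$ and $K=C^\infty$, and the left sides in (2–2) are $\operatorname{cl}S(C)$ and $S(C)^\infty$. $\square$

Two examples clarify the hypotheses for paracosmic convergence of the images.

- *Condition (2–3) does not follow from the remaining hypotheses, so omitting it widens the theorem.* On $\mathbb{R}$, let $S(u)=\{u,1/u\}$ for $0<|u|<1$, and $S(u)=\{u\}$ otherwise. This mapping is continuous. The graph of $S^\infty$ is the union of the diagonal and the vertical axis, so $(S^\infty)^{-1}(0)=\{0\}$. For $C=\mathbb{R}$ we have $S(C)^\infty=\mathbb{R}$, and all the hypotheses of 2.1(e) hold for any $C^\nu\xrightarrow{p}C$. Yet $\limsup_\nu^\infty S(1/\nu)=[0,\infty)$, whereas $S(0)^\infty=\{0\}$.

- *The condition $S^\infty(C^\infty)\subset S(C)^\infty$ cannot be omitted.* Take the continuous single-valued mapping $S(u_1,u_2)=(u_1,u_1u_2)$, with $C=\mathbb{R}\times\{0\}$ and $C^\nu=C\cup\{(\nu,1)\}$. Then $C^\nu\xrightarrow{p}C$ by (1–2). Since $x\in S^\infty(u)$ implies $x_1=u_1$, we have $(S^\infty)^{-1}(0)\cap C^\infty=\{0\}$. But $(\nu,\nu)\in S(C^\nu)$, so $(1,1)$ belongs to $\limsup_\nu^\infty S(C^\nu)$ and not to $S(C)^\infty=\mathbb{R}\times\{0\}$.
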